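\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lmm}{Lemma}
\newcommand{\E}{\mathrm E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ba}{\bar\alpha}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Minimum Queues Near the Stability Limit of\\ Controlled Highways with Markovian Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random capacity drops on a highway produce queues that spill back over several ramps. Tang, Jin, Kurzhanskiy and Amin posed the problem of minimizing the mean queue in a cell-transmission model with Markovian capacities, and optimized an upper bound in its place. We determine the asymptotics of the true minimum near the stability limit, for any number of cells, any finite irreducible capacity chain and fixed finite mainline storage. The controller knows the model and observes the chain. We assume either that the on-ramps alone cannot saturate a cell, in which case ramp meters suffice, or that mainline flows can also be restricted. We first identify the stability region up to its boundary and show that a demand margin $\varepsilon$ always permits a mean queue $O(1/\varepsilon)$. We then find the limit of $\varepsilon$ times the minimum mean queue at every positive boundary point with a unique normal, hence at almost every one. The limit is determined by the normal and by one variance, and it is attained by holding essentially the whole queue at a single buffer. Both quantities are characterized variationally rather than in closed form. The proof uses a Lyapunov function with one term per time scale. It requires no curvature of the stability region and no mixing rate for optimal controls.
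\end{abstract}

\section{Introduction}

\subsection{Motivation}

A highway operator has to decide how many vehicles should wait, and where. When capacities fluctuate, this decision depends on the mainline itself. A vehicle admitted now may keep a bottleneck busy during a later upstream incident. The same vehicle may instead occupy the space that upstream traffic needs during a downstream incident.

The stochastic-switching cell-transmission model (SS-CTM) describes this trade-off by letting the capacities in Daganzo's model \cite{daganzo} follow a Markov chain \cite{jin}. Tang et al.\ \cite{tang} added on-ramp buffers and formulated the problem $\mathrm P_0$ of minimizing the time-averaged total queue subject to stability. They replaced the objective by a Foster--Lyapunov bound and minimized it over affine ramp meters. This leaves open which demands can be stabilized at all, how small the queue can be, and where it should be held.

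These questions matter most when demand is close to the largest that the highway can carry, because queues are then long. We answer them in that regime. Only the demand varies in our limit. Cell lengths, jam densities, speeds and incident durations stay fixed, so spillback and travel times keep their full effect.

\subsection{Related work}

For the SS-CTM, Jin and Amin \cite{jin} gave separate necessary and sufficient stability conditions under fixed inflows. The designs in \cite{jka,tang} are based on sufficient conditions. Throughput-maximizing metering has also been studied under vehicle safety constraints \cite{pooladsanj}, and finite-horizon control under rare chance constraints \cite{xu}. These works do not determine the minimum long-run queue. For deterministic models, it is known that the flow equations can be relaxed to inequalities when ramps are not blocked or mainline flows are controlled \cite{gomes,como16,schmitt}. We use this relaxation, together with the $\ell_1$ contraction of monotone flow networks \cite{como15}. Kelly and Williams \cite{kelly} analyzed ramp metering in heavy traffic with random arrivals, constant capacities and a free-flowing mainline.

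The form of our answer is familiar from queueing networks with complete resource pooling. There, one weighted workload matters, and it should be stored where it is cheapest \cite{harrison,stolyar,ata,meyn}. In those models the available service rates are fixed or exogenous, and the stability region is a polytope given by a static linear program. In the SS-CTM the available rates depend on a continuous state that the controller itself drives, and the region is defined by a stochastic control problem. Frame-based methods can stabilize systems with controlled internal states \cite{neely}. However, restarting a control costs throughput, and long frames create long queues. We know of no earlier result that gives the heavy-traffic constant for the SS-CTM.

Several ideas below are borrowed. We use discrete-review control as in \cite{ata}, a perturbed cost that is flat near empty buffers as in \cite{meyn}, quadratic drift bounds as in \cite{eryilmaz}, and a covariance estimate of the type used in \cite{dedecker}.

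\subsection{Our contributions}

We study two questions:
\begin{enumerate}
\item[(i)] Which demands can be stabilized, and how fast may the queue grow as the demand approaches this limit?
\item[(ii)] What is the optimal value of $\mathrm P_0$ near the limit, and where should the queue be held?
\end{enumerate}
We allow every nonanticipative policy that observes the capacity chain. All results assume either the no-blocking condition \eqref{eq_nb} below or the availability of mainline flow control.

For (i), Theorem~\ref{thm_stab} identifies a compact convex set $\Lambda$ that contains every stabilizable demand. Any demand with margin $\varepsilon$ inside $\Lambda$ can be served with mean queue at most $C/\varepsilon$, where $C$ does not depend on the demand.

For (ii), let $\ba$ be a positive boundary point of $\Lambda$ with a unique normal $\pi$. Theorem~\ref{thm_opt} shows that the minimum mean of a weighted queue $c\cdot q$ under demand $(1-\varepsilon)\ba$ is
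\[
\frac1\varepsilon\Big(\frac{\sigma^2}{2\,\pi\cdot\ba}\,\min_k\frac{c_k}{\pi_k}+o(1)\Big).
\]
Here $\sigma^2$ is the least variance rate of the $\pi$-weighted admitted flow among stationary ways of serving $\ba$. The mean queues at all buffers but one can be made $o(1/\varepsilon)$.

The main obstacle is that a throughput-optimal control may have long memory. Its cumulative flows could then fluctuate far more than diffusively. We show that they can do so only in directions in which $\Lambda$ is flat, and in those directions fluctuations are cheap to correct. Since the shape of $\Lambda$ may change with the scale, our Lyapunov function has a separate term for each dyadic time scale.

Section~\ref{sec_model} presents the model. Sections~\ref{sec_stab} and \ref{sec_opt} treat questions (i) and (ii), and Section~\ref{sec_end} discusses what remains open. Proofs are in the appendices.

\section{Modeling and formulation}\label{sec_model}

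\subsection{Stochastic traffic model}

We use the model of \cite{tang}. There are $K$ cells, and buffer $k$ feeds cell $k$. Buffer 1 is the upstream mainline and the other buffers are on-ramps. The \emph{mode} $S(t)$ is an irreducible Markov chain on a finite set, with transition rates $\lambda_{s,s'}$. Cell $k$ has capacity $F_{k,s}\ge0$ in mode $s$. Its minimum, maximum and stationary mean are $F_k^{\min}$, $F_k^{\max}$ and $\bar F_k$. For $k<K$, a fraction $\beta_k\in(0,1]$ of the outflow of cell $k$ continues on the mainline.

Let $\gamma_k=\prod_{j<k}\beta_j$. We divide all vehicle counts and flows of cell $k$ and buffer $k$ by $\gamma_k$, which removes the off-ramps from the equations. In these units, buffer $k$ has queue $q_k\ge0$, capacity $U_k>0$, constant demand $\alpha_k\in[0,U_k]$ and outflow $r_k$. Cell $k$ has content $x_k\in[0,B_k]$ and outflow $f_k$. With $f_0=0$,
\begin{equation}\label{eq_dyn}
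\dot q_k=\alpha_k-r_k,\qquad \dot x_k=f_{k-1}+r_k-f_k .
\end{equation}
A cell without an on-ramp is covered by setting $r_k=0$ and deleting that buffer coordinate throughout.

Let $v_k,w_k>0$ be the free-flow and congestion-wave speeds divided by the cell length. The receiving flow of cell $k$ is $R_k=w_k(B_k-x_k)$. As in \cite{tang}, we assume $F_k^{\max}\le w_k(B_k-F_k^{\max}/v_k)$. All flows obey
\begin{equation}\label{eq_con}
0\le r_k\le U_k,\qquad 0\le f_k\le\min\{v_kx_k,F_{k,S(t)}\},\qquad f_{k-1}+r_k\le R_k .
\end{equation}
We consider two settings.

\emph{Setting (M): ramp meters only.} This is the actuation of \cite{tang}. The controller chooses metering rates $\mu_k\ge0$ for $k\ge2$, while $\mu_1=\infty$. The flows are
\begin{equation}\label{eq_ctm}
r_k=\begin{cases}\min\{U_k,R_k,\mu_k\},&q_k>0,\\ \min\{\alpha_k,R_k,\mu_k\},&q_k=0,\end{cases}
\qquad f_k=\min\{v_kx_k,F_{k,S(t)},R_{k+1}-r_{k+1}\},
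\end{equation}
where the last term is absent for $k=K$. In this setting we always assume that the on-ramps alone cannot saturate a cell:
\begin{equation}\label{eq_nb}
\sum_{k=2}^jU_k<F_j^{\min},\qquad j=2,\dots,K.
\end{equation}
The two-cell and three-cell examples of \cite{tang} satisfy \eqref{eq_nb}. The condition does not prevent mainline spillback.

\emph{Setting (S): ramp meters and speed limits.} The controller may choose any flows that satisfy \eqref{eq_con} and keep $q\ge0$, including the entrance flow $r_1$. Condition \eqref{eq_nb} is not required.

\subsection{Problem formulation}

A \emph{policy} determines, for each initial condition, an absolutely continuous trajectory as a measurable nonanticipative function of the mode history and an independent random seed. This includes well-posed state feedback such as the affine meters of \cite{tang} and ALINEA \cite{alinea}. Fix weights $c\in\R^K_{>0}$ and let
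\[
\bar Q=\sup_{\text{initial conditions}}\ \limsup_{t\to\infty}\frac1t\int_0^t\E[c\cdot q(u)]\dd u .
\]
Our problem is
\[
(\mathrm P_0)\qquad Q^*(\alpha)=\inf_{\text{policies}}\bar Q .
\]
The demand $\alpha$ is \emph{stabilizable} if $Q^*(\alpha)<\infty$. The weights $c_k=\gamma_k$ count queued vehicles, which is the objective of \cite{tang}. Vehicle hours traveled per unit time differ from this count by at most the mainline storage.

To describe what the mainline can accept, we ignore the queues. A \emph{plan} is a nonanticipative, possibly randomized process $(x,r,f)$ that satisfies \eqref{eq_con} and the equation for $x$ in \eqref{eq_dyn}. Now let $S$ be stationary on the whole time axis. A plan is \emph{stationary} if $(x,r,f)(t)$ is a fixed measurable function of the history $(S(t-u))_{u\ge0}$. Its \emph{mean} is $\E r(0)$. Define
\[
\Lambda=\{\text{means of stationary plans}\},\qquad h(p)=\sup_{\bar r\in\Lambda}p\cdot\bar r\quad(p\in\R^K).
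\]
We call $p$ a \emph{price vector}. We write $|\cdot|$ for the Euclidean norm, $\one$ for the all-ones vector, and $\bar U=|(U_1,\dots,U_K)|$.

\section{Stabilizing control design}\label{sec_stab}

\subsection{Main result}\label{sub_design}

Let the demand be $\alpha=\ba-\varepsilon d$, where $\ba\in\Lambda$ and $d\in\R_{>0}^K$. Rescale the weights so that $|c|\le1$. At each review, our controller converts the queues into prices, and then uses the prices to select a stationary plan and a duration.

The function $H(p)=h(p)-p\cdot\ba\ge0$ measures how much better than $\ba$ the highway can do at prices $p$. For a constant $g\ge\bar U$ and $T\in\{1,2,4,\dots\}$, let
\[
D_T=\{p:\ |p|\le1,\ TH(p)\le g\}.
\]
These are the prices for which $\ba$ is almost optimal over a horizon $T$. Let $N_T$ be the norm whose unit ball is the convex hull of $D_T\cup(-D_T)$. Since $H(p)\le\bar U|p|$ and $\frac12D_T\subseteq D_{2T}$,
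\begin{equation}\label{eq_double}
N_1(p)=|p|,\qquad N_{2T}(p)\le2N_T(p).
\end{equation}
By John's theorem \cite{ball}, a symmetric convex body in $\R^K$ contains a centered ellipsoid whose $\sqrt K$-fold dilation contains the body. Hence there are an orthonormal basis $e_1,\dots,e_K$ and numbers $1\ge a_1\ge\dots\ge a_K>0$, all depending on $T$, with
\begin{equation}\label{eq_john}
N_T(a_ie_i)\le1,\qquad |e_i\cdot p|\le\sqrt K\,a_iN_T(p).
\end{equation}

Let $\psi(0)=0$, and let $\psi'(t)$ be $t$ clipped to $[-7\sqrt K,7\sqrt K]$. For a constant $\kappa\ge1$ and a power of two $L$, put $\rho=14K\kappa L$ and
\[
\Psi_T(p)=\kappa T\sum_{i=1}^Ka_i\,\psi\Big(\frac{e_i\cdot p}{a_i}\Big),\qquad
\Psi(p)=3\rho\,\one\cdot p+\sum_{T=1,2,4,\dots,L}\Psi_T(p).
\]
Our Lyapunov function is the following smoothed version of the cost:
\begin{equation}\label{eq_V}
V(q)=\max_{0\le p\le c}\ \{p\cdot q-\Psi(p)\},\qquad q\in\R^K .
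\end{equation}
At each review the controller takes a maximizer $p$ in \eqref{eq_V} and starts one of two kinds of period.
\begin{itemize}
\item \emph{Short period.} If $N_T(p)>3$ for some dyadic $T\le L$, take the smallest such $T$. Run for time $T$ a stationary plan whose mean $\bar r$ satisfies
\begin{equation}\label{eq_gain}
T\,p\cdot(\bar r-\ba)\ge g,\qquad T\,|p'\cdot(\bar r-\ba)|\le g\quad\text{for all }p'\in D_T .
\end{equation}
\item \emph{Long period.} Otherwise, run a stationary plan with mean $\ba$ for time $T=L$.
\end{itemize}
Appendix~\ref{app_stab} shows that \eqref{eq_gain} is feasible and explains how a stationary plan is run from an arbitrary state.

\begin{thm}\label{thm_stab}
Consider setting (M) under \eqref{eq_nb}, or setting (S). The set $\Lambda$ is compact and convex, and it contains every stabilizable demand. There is a constant $C$, depending only on the highway, the chain and $c$, such that
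\[
Q^*(\alpha)\le C/\varepsilon\qquad\text{whenever }\alpha\ge0,\ \varepsilon>0\text{ and }\alpha+\varepsilon\one\in\Lambda .
\]
\end{thm}

The bound is uniform, so it also holds near corners of $\Lambda$. Under \eqref{eq_nb}, the theorem shows that speed limits do not enlarge the stability region, apart possibly from its boundary.

\subsection{Example}\label{sub_ex1}

The normals of $\Lambda$ can depend on the transition rates and wave speeds. Let $K=2$, and drop the subscript of cell 2 from $x,v,w,B$. Cell 2 has constant capacity $vwB/(v+w)>U_2$. There are two modes, with $F_{1,1}=0$ and $U_1\ge F_{1,2}\ge wB$. Write $\lambda_1=\lambda_{1,2}$, $\lambda_2=\lambda_{2,1}$ and
\[
\vartheta_2=\frac{w(v+\lambda_1)}{(v+w)(v+\lambda_1)+\lambda_2v},\qquad \vartheta_1=\frac{\lambda_1\vartheta_2}{v+\lambda_1}.
\]
These numbers satisfy $\lambda_1(\vartheta_2-\vartheta_1)=v\vartheta_1$ and $\lambda_2(\vartheta_2-\vartheta_1)=w(1-\vartheta_2)-v\vartheta_2$. In a stationary plan, $\vartheta_{S}x$ has zero mean drift, so
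\[
0=\E\big[\vartheta_S(f_1+r_2+vx-f_2)\big]-w(1-\vartheta_2)\E[x;S=2].
\]
Using $f_2\le vx$, $wx\le wB-f_1-r_2$ and $\E f_1=\bar r_1$, we obtain
\[
\bar r_1+\vartheta_1\bar r_2\le(1-\vartheta_2)wB\Pr\{S=2\}.
\]
Equality holds for the feasible plans in which $f_2=vx$, the ramp flows at a constant rate in mode 1 only, and $r_1=f_1=w(B-x)$ in mode 2. Thus $\Lambda$ has normal $(1,\vartheta_1)$ for $0<\bar r_2<U_2\Pr\{S=1\}$. Ramp traffic has a positive price although it enters only while the mainline is closed, because some of it is still in the cell when the mainline reopens.

\section{Optimal control design}\label{sec_opt}

\subsection{Main result}

Let $\ba$ be a boundary point of $\Lambda$ with positive entries. We call it \emph{regular} if its outer normal $\pi$ is unique up to positive scaling. Almost every positive boundary point is regular, because a convex function is differentiable almost everywhere \cite[Theorem~25.5]{rock}. Lemma~\ref{lmm_avg} below implies $\pi\ge0$. Define
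\begin{equation}\label{eq_sigma}
\sigma^2=\inf_{\substack{\text{stationary plans}\\ \text{with mean }\ba}}\ \lim_{t\to\infty}\frac1t\,\E\Big[\Big(\int_0^t\pi\cdot(r(u)-\ba)\dd u\Big)^2\Big].
\end{equation}
By Lemma~\ref{lmm_dec}, the limit exists and is finite for each such plan. Neither $\pi$ nor $\sigma^2$ involves the queues or the weights $c$.

\begin{thm}\label{thm_opt}
Consider setting (M) under \eqref{eq_nb}, or setting (S). Let $\ba$ be a positive regular boundary point of $\Lambda$ with normal $\pi$, and let $k^*$ maximize $\pi_k/c_k$. Then
\begin{equation}\label{eq_main}
\lim_{\varepsilon\downarrow0}\ \varepsilon\,Q^*\big((1-\varepsilon)\ba\big)=\frac{\sigma^2}{2\,\pi\cdot\ba}\cdot\frac{c_{k^*}}{\pi_{k^*}} .
\end{equation}
The limit is attained by a family of policies under which the time-averaged mean queue at every buffer $k\ne k^*$ is $o(1/\varepsilon)$.
\end{thm}

To leading order, no policy can reduce the mean of the workload $\pi\cdot q$ below $\sigma^2/(2\varepsilon\,\pi\cdot\ba)$. On the other hand, this workload can be moved to any buffer with a positive price. To minimize the number of queued vehicles, it should go to the buffer with the largest index $\pi_k/\gamma_k$. If $\sigma^2=0$, the theorem says that the minimum queue is $o(1/\varepsilon)$.

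The policy is that of Section~\ref{sub_design} with two changes. The largest scale $L$ is a small multiple of $1/\varepsilon$, while a long period lasts a large multiple of $1/\varepsilon$. In a long period the controller runs a plan that nearly attains \eqref{eq_sigma}. It stops that plan early if the flows have strayed, or are expected to stray, too far from their means. A brief second run removes the bias caused by stopping.

\subsection{Example}

Suppose that \eqref{eq_nb} holds, that only the capacity of cell $K$ fluctuates, and that $U_1$ and the other cell capacities are at least $F_K^{\max}$. One stationary plan keeps $x_k=F_k^{\max}/v_k$, holds the ramp flows constant, and lets $r_1$ supply the rest of $F_{K,S(t)}$. Hence every $\ba$ with $\one\cdot\ba=\bar F_K$ and $0<\ba_k<U_k$ for $k\ge2$ is regular, with $\pi=\one$. Every stationary plan with mean $\ba$ discharges cell $K$ at capacity. So $\sigma^2$ is the variance rate of that capacity, which for two modes is
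\[
\sigma^2=\frac{2\lambda_{1,2}\lambda_{2,1}(F_{K,1}-F_{K,2})^2}{(\lambda_{1,2}+\lambda_{2,1})^3}.
\]

As an illustration, take the bottleneck parameters calibrated for Barranca Avenue in \cite{tang}: capacities of 7224 and 6670 veh/h, and rates of 0.6 and 0.48 per hour. In physical units, $\sigma^2\approx1.40\times10^5$ veh$^2$/h. If the bottleneck has 100 veh/h of spare mean capacity, the leading term in \eqref{eq_main} is about 700 vehicles, held at ramp $K$. Without metering the ramps are eventually empty, so the workload sits upstream and amounts to at least $1/\gamma_K$ times as many vehicles.

The nearest ramp is not always the right place. In the example of Section~\ref{sub_ex1}, the index selects the upstream mainline whenever $\vartheta_1<\beta_1$.

\section{Concluding remarks}\label{sec_end}

Under the no-blocking condition or with mainline flow control, we identified the stability region of the controlled SS-CTM up to its boundary. We also found the leading term of the minimum mean queue at every positive regular boundary point. This gives a benchmark against which simple meters can be measured.

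Several questions remain. At corners of $\Lambda$ we have only the bound $O(1/\varepsilon)$. If \eqref{eq_nb} fails and only ramp meters are available, our lower bound remains valid, but we do not show that it is attained. Our policies use the model and the observed mode, and we make no claim that they can be computed efficiently for large $K$. It would be useful to know when density and queue measurements alone achieve \eqref{eq_main}.

\section*{Appendices}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

Throughout, $\F_t$ is generated by the random seed and the modes up to time $t$. The \emph{surplus} of a plan is $Z(t)=\int_0^t(r(u)-\ba)\dd u$, and $|\dot Z|\le\bar U$. The letter $C$ denotes constants that depend only on the highway, the chain, $c$ and $d$.

\subsection{Proof of Theorem~\ref{thm_stab}}\label{app_stab}

We need five lemmas, which are proved in Appendices~\ref{app_imp}--\ref{app_var}. The first two turn plans into policies.

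\begin{lmm}\label{lmm_imp}
(a) If $(x,r,f)$ is a plan and $0\le r'\le r$ is nonanticipative, then $r'$ is the buffer flow of a plan with the same initial state. In particular, a plan started at the true state yields a policy in setting (S) with
\begin{equation}\label{eq_reflect}
q_k(t)=\max\Big\{q_k(0)+\int_0^t(\alpha_k-r_k),\ \sup_{u\le t}\int_u^t(\alpha_k-r_k)\Big\}.
\end{equation}
(b) Under \eqref{eq_nb} there is a constant $T_0$ with the following property. Any trajectory of setting (S) started from the true state at time $T_0$ can be followed nonanticipatively in setting (M), with the same ramp queues and no larger queue in buffer 1.
\end{lmm}

\begin{lmm}\label{lmm_track}
Given a plan $(\hat x,\hat r,\hat f)$ and any state $x(0)$, there is a plan started at $x(0)$ such that, on every path,
$\int_0^\infty\|r-\hat r\|_1\dd t\le\|x(0)-\hat x(0)\|_1$.
\end{lmm}

The next two compare arbitrary plans with stationary ones.

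\begin{lmm}\label{lmm_avg}
The set $\Lambda$ is compact and convex, and $0\le r'\le\bar r\in\Lambda$ implies $r'\in\Lambda$. Let $r^i$ be the buffer flows of plans with stationary initial mode, and let $t_i\to\infty$. Along a subsequence, $t_i^{-1}\E\int_0^{t_i}r^i$ converges to the mean of a stationary plan whose surplus satisfies, for all $p$ and $n>0$,
\begin{equation}\label{eq_lsc}
\E(p\cdot Z(n))^2\le\liminf_i\frac1{t_i}\int_0^{t_i}\E\big(p\cdot(Z^i(t+n)-Z^i(t))\big)^2\dd t .
\end{equation}
\end{lmm}

\begin{lmm}\label{lmm_ub}
There is a constant $b$, depending only on the highway and the chain, such that for every plan, every $p$ and all bounded stopping times $\tau\le\tau'$,
\[
\E\Big[\int_\tau^{\tau'}(p\cdot r-h(p))\dd t\ \Big|\ \F_\tau\Big]\le b|p| .
\]
\end{lmm}

The last lemma bounds fluctuations in terms of the shape of $\Lambda$.

\begin{lmm}\label{lmm_var}
Consider a stationary plan with mean $\bar r$, a horizon $T$, a number $G\ge b$ and a set $D$ in the unit ball. Suppose that $TH(p)\le G$ and $T|p\cdot(\bar r-\ba)|\le G$ for all $p\in D$. For $p\in D$ and stopping times $\tau\le\tau'\le T$, the variable $X=\E[p\cdot(Z(\tau')-Z(\tau))\mid\F_\tau]$ satisfies
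\begin{equation}\label{eq_cond}
X\le2G,\qquad \E X\ge-5G,\qquad \E|X|\le9G .
\end{equation}
For $u$ in the convex hull of $D\cup(-D)$,
\begin{equation}\label{eq_var}
\E(u\cdot Z(\tau))^2\le18\,\bar U\,G\,T\,|u| .
\end{equation}
\end{lmm}

\paragraph{Necessity.} If $\bar Q<\infty$, then $\E q(t)/t\to0$. Otherwise the Lipschitz function $\E[c\cdot q(t)]$ would have an integral of order $t^2$ along a sequence of times. Thus $t^{-1}\E\int_0^tr\to\alpha$. The trajectory of a policy is a plan, so Lemma~\ref{lmm_avg} gives $\alpha\in\Lambda$.

For the upper bound, Lemma~\ref{lmm_imp} lets us work in setting (S), from a bounded and possibly random initial state, with the queues \eqref{eq_reflect}. We keep $d$ general for later use. All choices made by the controller are taken to be measurable, for example lexicographically least among price vectors and means.

\paragraph{Step 1: running a stationary plan.} Draw an independent stationary mode history on $(-\infty,0]$. Set all planned flows to zero for one time unit, and then until the true mode equals the last mode of the drawn history. From that time on, append the true modes to the drawn history. By the strong Markov property, the result is a stationary mode path independent of everything before the draw. Evaluate the stationary plan on this path, call its flows \emph{nominal}, and track them by Lemma~\ref{lmm_track}. The waiting time has exponential tails, uniformly in the starting mode. The total tracking error is at most $\sum_kB_k$. Successive runs form a single plan.

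\paragraph{Step 2: feasibility of \eqref{eq_gain}.} Let $\mathcal A$ be the intersection of $T(\Lambda-\ba)$ with $\{y:|p'\cdot y|\le g\text{ for all }p'\in D_T\}$. The origin belongs to the first set and to the interior of the second. So the support function of $\mathcal A$ is the infimal convolution of their support functions \cite[Corollary~16.4.1]{rock}:
\[
\max_{y\in\mathcal A}p\cdot y=\min_{p_1+p_2=p}\{TH(p_1)+gN_T(p_2)\}.
\]
Suppose that this is less than $g$ and that $|p|\le1$. Then $N_T(p_2)\le1$, so $|p_2|\le1$ and $|p_1|\le2$. Also $TH(p_1)\le g$. Hence $p_1/2\in D_T$ and $N_T(p)\le3$. Therefore \eqref{eq_gain} is feasible whenever $N_T(p)>3$. By \eqref{eq_double}, both kinds of period have $N_T(p)\le6$.

\paragraph{Step 3: properties of $V$.} The function $V$ is convex and 1-Lipschitz. Since $|\nabla\Psi_T|\le7K\kappa T$, each partial derivative of $\Psi$ lies in $[2\rho,4\rho]$. This gives:
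\begin{enumerate}
\item[(V1)] $c\cdot q-C\rho\le V(q)\le c\cdot q$ for $q\ge0$.
\item[(V2)] $V$ does not depend on $q_k$ in the range $q_k\le2\rho$. In the range $q_k>4\rho$, every maximizer has $p_k=c_k$, and $V$ is affine in $q_k$ with slope $c_k$.
\end{enumerate}
Next, let $p$ be a maximizer at $q$, and suppose that $N_T(p)\le6$ and $|z|\le\kappa T$. We claim that
\begin{equation}\label{eq_taylor}
0\le V(q+z)-V(q)-p\cdot z\le\frac1{2\kappa T}\sum_ia_i(e_i\cdot z)^2 .
\end{equation}
The left inequality follows from \eqref{eq_V}. For the right one, optimality gives $(q-\nabla\Psi(p))\cdot(p'-p)\le0$ for all $0\le p'\le c$. As $\Psi-\Psi_T$ is convex, the middle expression is at most
\[
\sup_{p'}\big\{(p'-p)\cdot z-[\Psi_T(p')-\Psi_T(p)-\nabla\Psi_T(p)\cdot(p'-p)]\big\}.
\]
This concave maximization separates in the basis $e_i$. By \eqref{eq_john}, $|e_i\cdot p|/a_i\le6\sqrt K$. So the point with $e_i\cdot(p'-p)/a_i=e_i\cdot z/(\kappa T)\in[-1,1]$ lies where $\psi$ is quadratic. It is a stationary point, hence a maximizer, and its value is the right side of \eqref{eq_taylor}.

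Consider a period that starts with queues $q$ and ends with queues $q'$. Let $z(t)$ be the integral of $\alpha$ minus the nominal flows, with waiting times excluded, and let $z$ be its final value. Suppose that $|z(t)|\le\rho$ throughout. If coordinate $k$ of the path $q+z(t)$ is reflected as in \eqref{eq_reflect}, then its reflected and unreflected final values are both at most $2\rho$. By (V2), reflection does not change $V$. The map \eqref{eq_reflect} is Lipschitz in the supremum norm. Therefore
\begin{equation}\label{eq_xi}
|V(q')-V(q+z)|\le\xi,\qquad |q(t)-q|\le C\rho+\xi\ \text{ during the period},
\end{equation}
where $\xi$ accounts for waiting and tracking. For periods with at most two runs, $\xi$ has exponential tails uniformly in $q,g,\kappa,L$ and $\varepsilon$.

\paragraph{Step 4: drift over one period.} Expectations are now conditional on the past at the start of the period. Put $c_0=\min_kc_kd_k$, and fix
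\[
g\ge\max\{b,\ \bar U,\ 2+2\sup\E\xi\},\qquad \kappa\ge\max\{1,\ 36K\bar U,\ 2\bar U|d|/c_0\}.
\]
We have $z=-Z(T)-\varepsilon Td$, $|z(t)|\le\bar UT\le\kappa T$ and $\varepsilon|d|\le\bar U$. Lemma~\ref{lmm_var} applies with $D=D_T$ and $G=g$. Taking $u=a_ie_i$ gives
\[
a_i\,\E(e_i\cdot Z(T))^2\le18\bar UgT .
\]
So the right side of \eqref{eq_taylor} has mean at most
\[
\frac{18K\bar Ug}\kappa+\frac{\varepsilon^2T|d|^2}\kappa\le\frac g2+\frac{\varepsilon Tc_0}2 .
\]
If $\max_kq_k>4\rho$, then $p\cdot d\ge c_0$ by (V2). With $\Delta V=V(q')-V(q)$, we then have
\[
\E\Delta V\le-p\cdot\E Z(T)-\varepsilon Tc_0/2+g-1 .
\]
By \eqref{eq_gain}, every short period satisfies
\begin{equation}\label{eq_drift}
\E\Delta V\le-1\qquad\text{if }\max_kq_k>4\rho .
\end{equation}
Long periods also satisfy \eqref{eq_drift} when $L\ge2g/(c_0\varepsilon)$.

The right side of \eqref{eq_taylor} is at most $\frac12\sum_i|a_ie_i\cdot z|$. Applying \eqref{eq_var} to $p/6$ and to each $a_ie_i$, we obtain, for every $q$ and provided that $\varepsilon L\le C$,
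\begin{equation}\label{eq_second}
\E(\Delta V)^2\le C_1T ,
\end{equation}
where $C_1$ is a constant of the same kind as $C$.

\paragraph{Step 5: time averages.} Let $\theta$ be the length of a period, including waits. Suppose that a nonnegative function $\Phi(q)$ of at most quadratic growth and numbers $A,m,y>0$ satisfy, in every period,
\begin{equation}\label{eq_foster}
\E\Delta\Phi\le\big(A-m\,(V(q)-y)^+\big)\,\E\theta .
\end{equation}
Suppose also that $\theta\ge1$, that $\E\theta$ is bounded, and that $\E\theta^2\le C(\E\theta)^2$. Sum \eqref{eq_foster} over the periods that start before time $t$. There are at most $t+1$ of them, and their expected total length is $t+O(\sqrt t)$. By (V1) and \eqref{eq_xi}, the cost during a period is at most $(V(q)-y)^++y+C\rho+\xi$. Moreover, $\E[\xi\theta]\le C\E\theta$. Dividing by $t$ gives
\begin{equation}\label{eq_bound}
\bar Q\le A/m+y+C\rho .
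\end{equation}

Let $y_0=(6\sqrt K+1)\rho$. By (V1), $V(q)>y_0-\rho$ implies $\max_kq_k>6\rho$. For any $y$, the function $Y=(V-y)^+$ satisfies
\begin{equation}\label{eq_square}
\Delta(Y^2)\le2Y\Delta V+(\Delta V)^2 .
\end{equation}
Now take $d=\one$ and $\ba=\alpha+\varepsilon\one$, and let $L$ be the least power of two above $2g/(c_0\varepsilon)$. For $y=y_0$, \eqref{eq_drift}, \eqref{eq_second} and \eqref{eq_square} give $\E\Delta(Y^2)\le-2Y+C_1T$. Since $T\le\E\theta\le CL$, this is \eqref{eq_foster} with $\Phi=Y^2$, $A=C_1$ and $m=1/(CL)$. Hence $\bar Q\le CL\le C/\varepsilon$. No constant depends on $\ba$. \qed

\subsection{Proof of Theorem~\ref{thm_opt}}\label{app_opt}

Here $d=\ba$. The right side of \eqref{eq_main} does not change when $\pi$ is rescaled, and both sides scale with $c$. We may therefore assume that $|c|\le1$, $\pi\le c$ and $\pi_{k^*}=c_{k^*}$. The following decomposition is proved in Appendix~\ref{app_dec}.

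\begin{lmm}\label{lmm_dec}
There is a function $J(s,x)\in[0,b]$, Lipschitz in $x$, such that every plan satisfies
\begin{equation}\label{eq_dec}
\pi\cdot Z(t)+J(S(t),x(t))-J(S(0),x(0))=M(t)-I(t).
\end{equation}
Here $I$ is nondecreasing and $C$-Lipschitz with $I(0)=0$, and $M$ is the martingale of compensated jumps of $J(S,x)$. Its predictable quadratic variation has rate
\[
\Gamma(s,x)=\sum_{s'}\lambda_{s,s'}(J(s',x)-J(s,x))^2 .
\]
For a stationary plan with mean $\ba$, we have $I\equiv0$, and the limit in \eqref{eq_sigma} equals $\E\Gamma(S(0),x(0))$.
\end{lmm}

\paragraph{Lower bound.} Take any policy with $\bar Q<\infty$, started empty with a stationary mode. Let $m=\varepsilon\,\pi\cdot\ba$ and $W=\pi\cdot q-J(S,x)+b$. Then $0\le W\le c\cdot q+b$, and \eqref{eq_dec} gives
\[
W(t)=W(0)-mt-M(t)+I(t).
\]
For $\ell>b$, let $\phi(w)=w^2$ on $[0,\ell]$, extended along its tangent beyond $\ell$. The function $\phi$ is convex, $0\le\phi'(w)\le2w$, and the jumps of $W$ are at most $b$ in size. So the drift of $\phi(W)$ is at least
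\[
-2mW+\Gamma\,1\{W\le\ell-b\}\ \ge\ \Gamma-\Big(2m+\frac C{\ell-b}\Big)W .
\]
Also $\E\phi(W(t))/t\to0$, because $\E q(t)/t\to0$. Integrating, and letting first $t\to\infty$ and then $\ell\to\infty$, we find
\begin{equation}\label{eq_kingman}
\limsup_{t\to\infty}\frac1t\int_0^t\E\Gamma\dd u\le2m(\bar Q+b).
\end{equation}

Let $Q_0=\liminf_{\varepsilon\downarrow0}\varepsilon Q^*((1-\varepsilon)\ba)$, which we may assume finite. Choose $\varepsilon_i\to0$ and policies with $\varepsilon_i\bar Q_i\to Q_0$. Choose $t_i\to\infty$ so fast that $t_i^{-1}\E\int_0^{t_i}r^i\to\ba$ and that, by \eqref{eq_kingman}, the average of $\E\Gamma$ over $[0,t_i]$ is at most $2(\pi\cdot\ba)Q_0+o(1)$. Taking means in \eqref{eq_dec} gives $\E I(t_i)/t_i\to0$.

Fix $n$. An increment of $I$ over an interval of length $n$ is at most $Cn$. Its second moment, averaged over starting times in $[0,t_i]$, therefore tends to zero. By \eqref{eq_dec} and Lemma~\ref{lmm_avg}, there is a stationary plan with mean $\ba$ such that
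\[
\big(\E(\pi\cdot Z(n))^2\big)^{1/2}\le\big(2n(\pi\cdot\ba)Q_0\big)^{1/2}+b\qquad\text{for all }n .
\]
Letting $n\to\infty$ gives $\sigma^2\le2(\pi\cdot\ba)Q_0$.

\paragraph{Upper bound.} Multiplying the weights $c_k$, $k\ne k^*$, by a factor $j>1$ increases the cost and leaves the right side of \eqref{eq_main} unchanged. So it suffices to prove the upper bound when $\pi_k<c_k$ for all $k\ne k^*$, with the normalization above. Letting $j\to\infty$ sufficiently slowly as $\varepsilon\to0$ then gives the last statement of the theorem.

Fix a small $\eta>0$ and a stationary plan with mean $\ba$ whose variance rate in \eqref{eq_sigma} is $\sigma_0^2\le\sigma^2+\eta$. Let $L$ be the power of two in $[\eta^2/\varepsilon,2\eta^2/\varepsilon)$, and let $T_*=L/\eta^3$. Thus $1/\eta\le\varepsilon T_*<2/\eta$. Below, $o(\cdot)$ and $O(\cdot)$ refer to $\varepsilon\to0$ with $\eta$ fixed, uniformly in $q$. The constants $C$ do not depend on $\eta$.

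From now on, $a_i$ and $e_i$ belong to the scale $L$. Since $\ba$ is regular, the compact sets $D_L$ decrease to the segment from $0$ to $\pi/|\pi|$. So the unit ball of $N_L$ contains that segment and lies within $o(1)$ of the line $\R\pi$. Its John ellipsoid therefore satisfies, after a choice of sign,
\begin{equation}\label{eq_axes}
a_1\ge K^{-1/2},\qquad e_1\to\pi/|\pi|,\qquad a_i\to0\quad(i\ge2).
\end{equation}
The next lemma is proved in Appendix~\ref{app_long}.

\begin{lmm}\label{lmm_long}
For small $\varepsilon$ there are a stopping time $\tau\le T_*$ and a second stationary plan with the following properties. Run the chosen plan until $\tau$, and then the second plan for time $T_*-\E\tau$. The accumulated nominal surplus has norm at most $L$ throughout, and its final value $\hat Z$ satisfies:
\begin{enumerate}
\item[(a)] $|\E\hat Z|\le b$;
\item[(b)] $\E(\pi\cdot\hat Z)^2\le(\sigma_0^2+o(1))T_*$;
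\item[(c)] $\E(u\cdot\hat Z)^2\le C\eta^{-3}T_*|u|$ whenever $N_L(u)\le1$;
\item[(d)] $a_i\,\E(e_i\cdot\hat Z)^2=o(T_*)$ for $i\ge2$.
\end{enumerate}
\end{lmm}

We use the policy of Section~\ref{sub_design}, with these two runs as the long period. Let $\chi=\pi_{k^*}/(2|\pi|)$, and require in addition that $\kappa\ge2+2/\chi$. Short periods still satisfy \eqref{eq_drift} and \eqref{eq_second}.

\emph{Long periods.} The nominal duration $\theta_0$ has mean $T_*$ and is at most $2T_*$. We have $z=-\hat Z-\varepsilon\theta_0\ba$, where the last term is $O(1)$. In particular, $|z(t)|\le2L$ for small $\varepsilon$.

Suppose that $\max_kq_k>6\rho$. Since $N_L(p)\le3$ and $0\le p_{k^*}\le\pi_{k^*}$, the vector $p$ is within $o(1)$ of the segment from $0$ to $\pi$. Thus $p_k<c_k$ for $k\ne k^*$. By (V2), those queues are at most $4\rho$. It follows that $q_{k^*}>6\rho$, $p_{k^*}=c_{k^*}$ and $|p-\pi|=o(1)$.

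Let $e^*$ be the coordinate vector of buffer $k^*$, and put
\[
\zeta=\frac{e_1\cdot z}{e_1\cdot e^*},\qquad \tilde z=z-\zeta e^* .
\]
By \eqref{eq_axes}, $e_1\cdot e^*\ge\chi$ for small $\varepsilon$. Hence $|\zeta|\le\rho$, $|\tilde z|\le\kappa L$ and $e_1\cdot\tilde z=0$. By (V2), $V(q+z)=V(q+\tilde z)+p_{k^*}\zeta$. Applying \eqref{eq_taylor} to $\tilde z$ gives
\[
0\le\mathcal R:=V(q+z)-V(q)-p\cdot z\le\frac1{\kappa L}\sum_{i\ge2}a_i\big((e_i\cdot z)^2+\zeta^2\big).
\]
Part (c), applied to $a_1e_1$, gives $\E\zeta^2=O(T_*)$. So (d) and \eqref{eq_axes} give $\E\mathcal R=o(1)$. Since $\mathcal R\le2|z|\le4L$, we also have $\E\mathcal R^2=o(T_*)$. Finally, $N_L(p-\pi)\le4$, so (c) gives $\E((p-\pi)\cdot\hat Z)^2=o(T_*)$. Together with (a), (b) and \eqref{eq_xi}, this yields
\begin{equation}\label{eq_long}
\E\Delta V\le-\varepsilon T_*\,\pi\cdot\ba+C\le-(1-C\eta)\,\varepsilon T_*\,\pi\cdot\ba,\qquad
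\E(\Delta V)^2\le(\sigma_0^2+o(1))T_* .
\end{equation}

\emph{Combining the periods.} Short periods may have a larger variance rate than $\sigma^2$. We absorb the excess by a second quadratic term. Let
\[
y_1=y_0+2\rho+C_1L/\eta,\qquad Y_j=(V-y_j)^+,\qquad \Phi=\eta Y_0^2+Y_1^2 .
\]
In a short period of scale $T$, we have $\E\Delta(Y_j^2)\le-2Y_j+C_1T$ for $j=0,1$. If $V\ge y_1-2\rho$, then $\eta Y_0\ge C_1L\ge C_1T$. If $V<y_1-2\rho$, then $Y_1=0$ and $\E\Delta(Y_1^2)\le\E((\xi-\rho)^+)^2=o(1)$. In both cases, for small $\varepsilon$,
\[
\E\Delta\Phi\le-2Y_1+C\eta T .
\]
Moreover, $T\le\E\theta$ and $\varepsilon\E\theta\le C\eta^2$ in a short period.

In a long period, $\E\theta=T_*+O(1)$. If $\max_kq_k>6\rho$, we use \eqref{eq_square} and \eqref{eq_long}. Otherwise $V\le y_0-\rho$, so $Y_1=0$ and $\E\Delta\Phi\le2\E\xi^2=o(T_*)$.

For small $\eta$ and then small $\varepsilon$, every period therefore satisfies \eqref{eq_foster} with
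\[
y=y_1,\qquad A=\sigma^2+C\eta,\qquad m=2(1-C\eta)\,\varepsilon\,\pi\cdot\ba .
\]
Since $y_1+C\rho\le C\eta/\varepsilon$, \eqref{eq_bound} gives
\[
\limsup_{\varepsilon\downarrow0}\varepsilon\bar Q\le\frac{\sigma^2+C\eta}{2(1-C\eta)\,\pi\cdot\ba}+C\eta .
\]
Letting $\eta\to0$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lmm_imp}}\label{app_imp}

(a) Let $x'$ solve \eqref{eq_dyn} with buffer flows $r'$ and $f'_k=\min\{f_k,v_kx'_k\}$. Whenever $x'_k>x_k$, cell $k$ has the same outflow as in the original plan and no larger inflow. Hence $x'\le x$, and \eqref{eq_con} holds. For \eqref{eq_reflect}, take $r'_k=r_k$ when $q_k>0$ and $r'_k=\min\{\alpha_k,r_k\}$ when $q_k=0$.

(b) We first show that ramps are not blocked after a fixed time. For $k\ge2$, let $m_k=\sum_{i=2}^kU_i+k\delta$. By \eqref{eq_nb}, we can choose $\delta>0$ with $m_k+\delta\le F_k^{\min}$ for all such $k$. Suppose that $k=K$, or that $R_{k+1}\ge m_{k+1}$ from some time on. If $R_k\le m_k$, then $R_k<F_k^{\max}$, so $v_kx_k\ge F_k^{\max}$. By \eqref{eq_ctm}, $f_k\ge m_k+\delta$, and therefore $\dot x_k\le-\delta$. Thus $R_k$ reaches $m_k$ within a further time $B_k/\delta$ and never falls below it again. By backward induction, $R_k>U_k$ for all $k\ge2$ after time $T_0=\sum_kB_k/\delta$, under any metering.

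Now let $(q,x,r,f)$ be a trajectory of setting (S) started at $T_0$, and set $\mu_k=r_k$ for $k\ge2$. Ramp flows and ramp queues then agree in the two settings. Let $n_j$ be the cumulative outflow of cell $j$ in setting (M) minus that in setting (S), and define $n_0$ likewise for $r_1$. In setting (M), cell $j$ holds $x_j+n_{j-1}-n_j$ and buffer 1 holds $q_1-n_0$.

Suppose that $n_j=\min_in_i<0$. Compared with setting (S), cell $j+1$, if it exists, holds no more. Cell $j$ holds no less if $j\ge1$, and buffer 1 is nonempty if $j=0$. So \eqref{eq_ctm} and \eqref{eq_con} give $\dot n_j\ge0$. Hence $\min_in_i$ never becomes negative, and in particular $n_0\ge0$. \qed

\subsection{Proof of Lemma~\ref{lmm_track}}

Let $x$ solve the Lipschitz system \eqref{eq_dyn} with
\[
r_k=\min\{\hat r_k,R_k\},\qquad f_k=\min\{\hat f_k,\ v_kx_k,\ (R_{k+1}-\hat r_{k+1})^+\},
\]
omitting the last term for $k=K$. This is a plan, and $\hat x$ solves the same system. The flow $r_k$ is nonincreasing in $x_k$. The flow $f_k$ is nondecreasing in $x_k$ and nonincreasing in $x_{k+1}$. Let $s_k$ be the sign of $x_k-\hat x_k$, with $s_{K+1}=0$. Then $s_k(r_k-\hat r_k)=-|r_k-\hat r_k|$ and $(s_{k+1}-s_k)(f_k-\hat f_k)\le0$. Summing over $k$ gives $\frac{\mathrm d}{\mathrm dt}\|x-\hat x\|_1\le-\|r-\hat r\|_1$ almost everywhere. \qed

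\subsection{Proof of Lemma~\ref{lmm_avg}}

Let $\omega$ be the two-sided stationary mode path, and let $\omega_t=\omega(t+\cdot)$. Identify a stationary plan with its value at time 0. This is a bounded function of the past that satisfies \eqref{eq_con} almost surely, and whose shifts satisfy the integrated equation for $x$ on every interval. The set of such functions is convex, bounded and closed in $L^2$, so it is weakly compact. Hence $\Lambda$ is convex and compact.

Average the $i$th plan over its random seed, and call the result $P^i(t;\omega)$. It is a plan because the constraints are convex. Put
\[
\varphi^i(\omega)=\frac1{t_i}\int_0^{t_i}P^i(t;\omega_{-t})\dd t .
\]
This depends only on the past of $\omega$ and satisfies \eqref{eq_con} in mode $\omega(0)$. For $u\ge0$, a change of variable gives
\[
\varphi^i(\omega_u)=\frac1{t_i}\int_0^{t_i}P^i(t+u;\omega_{-t})\dd t+O(u/t_i).
\]
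So on each fixed interval, $u\mapsto\varphi^i(\omega_u)$ satisfies the integrated equation for $x$ up to an error $O(1/t_i)$. Any weak $L^2$ limit point of $\varphi^i$ is therefore a stationary plan, and it has the stated mean. The same identity, Jensen's inequality and weak lower semicontinuity of the $L^2$ norm give \eqref{eq_lsc}.

Finally, let $0\le r'\le\bar r\in\Lambda$. By Lemma~\ref{lmm_imp}(a), each buffer flow of a stationary plan with mean $\bar r$ can be multiplied by its own constant in $[0,1]$. Applying the construction above to the resulting plan gives $r'\in\Lambda$. \qed

\subsection{Proof of Lemma~\ref{lmm_ub}}

Given $\F_\tau$, the continuation of a plan is again a plan, by the strong Markov property. So it suffices to consider $\tau=0$ and a fixed initial state $(s,x)$.

Construct a new plan in cycles, each starting in mode $s$. In each cycle, track an independent copy of the given plan until $\tau'$, using Lemma~\ref{lmm_track}. Then set all flows to zero for one time unit and until the mode is $s$ again. The mean waiting time $\bar w$ is bounded by a constant of the chain. The cycle lengths and nominal rewards are independent and identically distributed across cycles. By the renewal reward theorem, the long-run mean of $p\cdot r$ is at least
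\[
\frac{\E\int_0^{\tau'}p\cdot r\dd t-|p|\sum_kB_k}{\E\tau'+\bar w}.
\]
An initial wait lets us start the new plan from a stationary mode, so this ratio is at most $h(p)$ by Lemma~\ref{lmm_avg}. Since $h(p)\le\bar U|p|$, the lemma holds with $b=\sum_kB_k+\bar U\sup\bar w$. \qed

\subsection{Proof of Lemma~\ref{lmm_var}}\label{app_var}

Lemma~\ref{lmm_ub} gives $X\le TH(p)+b\le2G$. The same bound applies to the intervals $[0,\tau]$ and $[\tau',T]$, while $\E[p\cdot Z(T)]\ge-G$. Hence $\E X\ge-5G$, and $\E|X|=2\E X^+-\E X\le9G$.

The last bound is preserved under sign changes and convex combinations, so it holds with $u$ in place of $p$. Pathwise,
\[
(u\cdot Z(\tau))^2=2\int_0^T(u\cdot\dot Z(t))\ u\cdot\big(Z(\tau)-Z(t\wedge\tau)\big)\dd t .
\]
The first factor is $\F_t$-measurable and at most $\bar U|u|$ in absolute value. The conditional mean of the second factor given $\F_t$ has $L^1$ norm at most $9G$. This proves \eqref{eq_var}. \qed

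\subsection{Proof of Lemma~\ref{lmm_dec}}\label{app_dec}

Let $J(s,x)$ be the supremum of $\E[\pi\cdot Z(\tau)]$ over plans started at $(s,x)$ and bounded stopping times $\tau$. Since $h(\pi)=\pi\cdot\ba$ and $|\pi|\le1$, Lemma~\ref{lmm_ub} gives $0\le J\le b$. By Lemma~\ref{lmm_track}, $J$ is Lipschitz in $x$.

Fix a plan, times $t<t'$ and $\delta>0$. For each mode and each point of a finite $\delta$-net of states, choose a plan and stopping time that are $\delta$-optimal for $J$. Follow the given plan on $[t,t']$, and then track the plan chosen for the nearest net point. Given $\F_t$, this is a candidate in the definition of $J(S(t),x(t))$. Letting $\delta\to0$ shows that the left side of \eqref{eq_dec} is a supermartingale.

Subtracting $M$ removes all jumps and leaves a $C$-Lipschitz supermartingale $-I$. A continuous martingale of finite variation is constant, so the Doob--Meyer decomposition shows that $I$ is nondecreasing.

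For a stationary plan with mean $\ba$, the left side of \eqref{eq_dec} has mean zero. Thus $I\equiv0$ and $|\pi\cdot Z-M|\le b$, while $\E M(t)^2=t\,\E\Gamma$. \qed

\subsection{Proof of Lemma~\ref{lmm_long}}\label{app_long}

Let $Z$ be the surplus of the chosen plan. Lemma~\ref{lmm_var} applies with horizon $T_*$, $D=D_L$ and $G=g/\eta^3$. The plan is a stationary function of an ergodic chain. By the ergodic theorem, $\max_{u\le t}|Z(u)|/t\to0$ almost surely and in $L^1$. We use no rate for this convergence.

\emph{The stopping time.} For $i\ge2$, write $u_i=a_ie_i$ as a convex combination of a point of $D_L$ and the negative of another. Let $\mathcal P$ be the set of these points, of which there are at most $2K$. As $\varepsilon\to0$, choose $n\to\infty$ and $\ell\to\infty$ so slowly that
\[
n/L\to0,\qquad n\max_{i\ge2}a_i\to0,\qquad \ell\,\E|Z(n)|/n\to0,
\]
with $T_*/n$ an integer. Let $\tau$ be the first multiple $t$ of $n$ in $[0,T_*)$ at which
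\[
|Z(t)|>L/2\qquad\text{or}\qquad \E[p\cdot(Z(T_*)-Z(t))\mid\F_t]<-\ell\ \text{ for some }p\in\mathcal P .
\]
Let $\tau=T_*$ if there is no such time. The first event occurs with probability $o(1)$, by the ergodic theorem. For each $p\in\mathcal P$, apply \eqref{eq_cond} at the first time of the second event. This bounds its probability by $9G/\ell$. Hence
\[
T':=T_*-\E\tau=o(L).
\]

\emph{The first run.} Let $t<\tau$ be a multiple of $n$, and let $p\in\mathcal P$. Write $Z(\tau)-Z(t)$ as $Z(T_*)-Z(t)$ minus $Z(T_*)-Z(\tau)$. The definition of $\tau$ and \eqref{eq_cond} give
\[
-\ell-2G\le\E[p\cdot(Z(\tau)-Z(t))\mid\F_t]\le2G .
\]
So at every multiple $t$ of $n$, the conditional mean of $u_i\cdot(Z(\tau)-Z(t\wedge\tau))$ is at most $\ell+2G$ in absolute value. Expand $(u_i\cdot Z(\tau))^2$ into increments of length $n$. Multiply each increment by the sum of the later ones, and condition at the end of that increment. We obtain
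\begin{equation}\label{eq_thin}
\E(u_i\cdot Z(\tau))^2\le\frac{T_*}n\Big(a_i^2\bar U^2n^2+2a_i(\ell+2G)\,\E|Z(n)|\Big)=a_i\,o(T_*).
\end{equation}
By Lemma~\ref{lmm_dec} and optional stopping,
\begin{equation}\label{eq_work}
\big(\E(\pi\cdot Z(\tau))^2\big)^{1/2}\le\sigma_0\sqrt{T_*}+b .
\end{equation}

\emph{The second run.} Let $y=\E[Z(T_*)-Z(\tau)]=-\E Z(\tau)$. Lemma~\ref{lmm_ub} gives $p\cdot y\le T'H(p)+b|p|$ for every $p\in\R^K$. The right side is the support function of the closed $b$-neighborhood of $T'(\Lambda-\ba)$. So some $\bar r\in\Lambda$ satisfies
\[
|T'(\bar r-\ba)-y|\le b .
\]
Take a stationary plan with this mean, and let $Z'$ be its surplus at time $T'$. Then $\hat Z=Z(\tau)+Z'$ satisfies (a). The accumulated surplus never exceeds $L/2+\bar U(n+T')$, which is at most $L$ for small $\varepsilon$.

For $p\in D_L$, \eqref{eq_cond} gives $|p\cdot y|\le5G$, so $T'|p\cdot(\bar r-\ba)|\le6G$. Lemma~\ref{lmm_var}, with horizon $T'$ and constant $6G$, now gives
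\[
\E(u\cdot Z')^2\le108\,\bar UGT'|u|=|u|\,o(T_*)\qquad\text{whenever }N_L(u)\le1 .
\]
This applies in particular to $\pi$ and to each $u_i$. Combining it with \eqref{eq_work}, \eqref{eq_var} and \eqref{eq_thin} by Minkowski's inequality proves (b), (c) and (d), respectively. \qed

\begin{thebibliography}{99}

\bibitem{daganzo} C.~F. Daganzo. The cell transmission model: A dynamic representation of highway traffic consistent with the hydrodynamic theory. \emph{Transportation Research Part B}, 28(4), 1994.

\bibitem{jin} L.~Jin and S.~Amin. Analysis of a stochastic switching model of freeway traffic incidents. \emph{IEEE Transactions on Automatic Control}, 64(3), 2019. arXiv:1601.00204.

\bibitem{tang} Y.~Tang, L.~Jin, A.~A. Kurzhanskiy, and S.~Amin. Resilient ramp control for highways facing stochastic perturbations. arXiv:2104.10823, 2021.

\bibitem{jka} L.~Jin, A.~A. Kurzhanskiy, and S.~Amin. Throughput-improving control of highways facing stochastic perturbations. arXiv:1809.07610, 2018.

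\bibitem{pooladsanj} M.~Pooladsanj, K.~Savla, and P.~A. Ioannou. Ramp metering to maximize freeway throughput under vehicle safety constraints. arXiv:2207.02360, 2022.

\bibitem{xu} R.~Xu, S.~Tong, and X.~Di. Risk control of traffic flow through chance constraints and large deviation approximation. arXiv:2604.01321, 2026.

\bibitem{gomes} G.~Gomes and R.~Horowitz. Optimal freeway ramp metering using the asymmetric cell transmission model. \emph{Transportation Research Part C}, 14(4), 2006.

\bibitem{como16} G.~Como, E.~Lovisari, and K.~Savla. Convexity and robustness of dynamic traffic assignment and freeway network control. \emph{Transportation Research Part B}, 91, 2016.

\bibitem{schmitt} M.~Schmitt and J.~Lygeros. An exact convex relaxation of the freeway network control problem with controlled merging junctions. \emph{Transportation Research Part B}, 114, 2018. arXiv:1710.09216.

\bibitem{como15} G.~Como, E.~Lovisari, and K.~Savla. Throughput optimality and overload behavior of dynamical flow networks under monotone distributed routing. \emph{IEEE Transactions on Control of Network Systems}, 2(1), 2015.

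\bibitem{kelly} F.~P. Kelly and R.~J. Williams. Heavy traffic on a controlled motorway. arXiv:1002.4591, 2010.

\bibitem{harrison} J.~M. Harrison and M.~J. L\'opez. Heavy traffic resource pooling in parallel-server systems. \emph{Queueing Systems}, 33, 1999.

\bibitem{stolyar} A.~L. Stolyar. MaxWeight scheduling in a generalized switch: State space collapse and workload minimization in heavy traffic. \emph{Annals of Applied Probability}, 14(1), 2004.

\bibitem{ata} B.~Ata and S.~Kumar. Heavy traffic analysis of open processing networks with complete resource pooling: Asymptotic optimality of discrete review policies. \emph{Annals of Applied Probability}, 15(1A), 2005.

\bibitem{meyn} S.~Meyn. Stability and asymptotic optimality of generalized MaxWeight policies. \emph{SIAM Journal on Control and Optimization}, 47(6), 2009.

\bibitem{neely} M.~J. Neely. Dynamic optimization and learning for renewal systems. \emph{IEEE Transactions on Automatic Control}, 58(1), 2013.

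\bibitem{eryilmaz} A.~Eryilmaz and R.~Srikant. Asymptotically tight steady-state queue length bounds implied by drift conditions. \emph{Queueing Systems}, 72, 2012.

\bibitem{dedecker} J.~Dedecker and E.~Rio. On the functional central limit theorem for stationary processes. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 36(1), 2000.

\bibitem{alinea} M.~Papageorgiou, H.~Hadj-Salem, and J.-M. Blosseville. ALINEA: A local feedback control law for on-ramp metering. \emph{Transportation Research Record}, 1320, 1991.

\bibitem{ball} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, Cambridge University Press, 1997.

\bibitem{rock} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\end{thebibliography}
\end{document}
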